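# Continuity and Breakdown in Orthogonal Regression

Claude

*Autonomous unpublished manuscript*

We ask how much contamination an orthogonal regression estimate can resist if it depends continuously on the distribution of the data. For the Gaussian structural model with signal-to-noise ratio at least $\Delta$, the exact threshold is given by an extremal problem for three normal densities. Below it, continuity does not increase the minimax bias. Above it, every continuous estimate breaks down and none is Fisher consistent. The threshold always exceeds Zamar's bound for M-estimates. It is at most $1-\pi/(4\arctan\sqrt{1+\Delta^2})$, with equality in every dimension once $\Delta$ exceeds an absolute constant.

An estimate that resists more must split among several separated answers. For a line with known intercept and contamination below $1/2$, we find the exact minimax bias and the highest breakdown point of estimates with at most $m$ limiting values at each distribution.

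The number of values needed depends on the dimension. For a centered isotropic signal and $\Delta\le\sqrt3$, coming within $\eta$ of the highest possible breakdown point takes of the order of $\eta^{-1/2}$ values in the plane, and at least $\exp(c\eta^{-1/2})$ in sufficiently high dimension.

*Key words and phrases.* Breakdown point, minimax bias, qualitative robustness, orthogonal regression, errors-in-variables.

## 1. Introduction

Let the observations in $R^{p+1}$ be $Z_i=z_i+\varepsilon_i$. The signal $z_i\sim N(\mu,\Sigma)$ lies on the hyperplane $\beta_0'z=\alpha_0$, with $\|\beta_0\|=1$, and is independent of the error $\varepsilon_i\sim N(0,\sigma^2I)$, $\sigma>0$. Write $\lambda_1$ for the second smallest eigenvalue of $\Sigma$. Fix $\Delta>0$ and put

$$\tau=\sqrt{1+\Delta^2}.$$

We use three nested classes of central models $F_0=N(\mu,\Sigma+\sigma^2I)$:

- $\mathscr M$ consists of all of them with $\lambda_1\ge\Delta^2\sigma^2$, so that $\mu$, $\Sigma$ and $\sigma$ are unknown.
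- $\mathscr M_0$ consists of the members of $\mathscr M$ with intercept $\alpha_0=0$.
- $\mathscr M_{\rm iso}$ consists of the centered isotropic models $N(0,\tau^2I-\Delta^2\beta_0\beta_0')$.

Throughout, $0<\epsilon<1/2$. A central model $F_0$ is *compatible* with $F$ if $F=(1-\epsilon)F_0+\epsilon H$ for some distribution $H$. Given a class, let $\mathscr F_\epsilon$ be the set of distributions compatible with at least one of its members. Let $S(F)$ be the set of unit normals $\pm\beta_0$ of the members compatible with $F$.

An *estimate* $T$ assigns to each $F\in\mathscr F_\epsilon$ an axis $T(F)$, that is, a unit vector up to sign. It is Fisher consistent if $T(F_0)=\pm\beta_0$ at every central model. With the loss used by Zamar (1992), its maximum bias is

$$\overline B_T(\epsilon)=\sup_{F\in\mathscr F_\epsilon}\ \sup_{\beta\in S(F)}\ \{1-|T(F)'\beta|\}.\tag{1}$$

It *breaks down* if $\overline B_T(\epsilon)=1$. Let $B^*(\epsilon)$ be the infimum of (1) over all estimates. The *highest breakdown point* for a type of estimate is the supremum of the $\epsilon$ at which some estimate of that type does not break down. The estimate may depend on $\epsilon$ and $\Delta$.

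Zamar (1992) solved the minimax bias problem for orthogonal regression M-estimates with known $\sigma$. Their highest breakdown point $\epsilon_M$ satisfies

$$\frac{\epsilon_M}{1-\epsilon_M}=d\big(N(0,1),N(0,\tau^2)\big),\tag{2}$$

where $d$ is total variation distance. We determine how far (2) can be improved when the M-structure is dropped and only stability is required.

A *branch* of $T$ at $F$ is a limit of $T(F_j)$ along a sequence $F_j\to F$ converging weakly in $\mathscr F_\epsilon$. We call $T$ an *$m$-branch estimate* if it has at most $m$ branches at every $F\in\mathscr F_\epsilon$. The one-branch estimates are the continuous ones, and continuity is the basic requirement in Hampel's (1971) theory of qualitative robustness. If $T(F)$ minimizes a jointly continuous criterion, its branches are among the global minimizers. All our negative results remain true if only sequences converging in total variation are counted.

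Lower bounds on the bias of arbitrary estimates usually come from two models compatible with the same distribution; see Huber (1964) and He and Simpson (1993). Chen, Gao and Ren (2018) obtained optimal rates for scatter matrices and principal subspaces under small contamination, and Adrover and Ruiz (2025) studied the maximum bias of depth estimates. A two-point bound cannot by itself force breakdown in (1), since any two axes are within $45^\circ$ of a third.

The closest work on stability is that of Ellis (1991, 1995). He proved by topological arguments that methods of fitting planes must have singular data sets, and he bounded the dimension of the singular set. Theorem 1 below finds the contamination distance from the Gaussian model at which discontinuities become unavoidable. The use of the Knaster–Kuratowski–Mazurkiewicz and Borsuk–Ulam theorems to count the answers of a statistical procedure comes from work on replicable learning [Dixon, Pavan, Vander Woude and Vinodchandran (2023); Chase, Chornomaz, Moran and Yehudayoff (2024)]. We know of no earlier result relating this count to the breakdown point of orthogonal regression.

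Section 2 treats continuous estimates. Section 3 treats estimates with several branches and gives a finite-sample form of the lower bound. Section 4 comments on extensions and on what remains open.

## 2. The highest breakdown point of continuous estimates

For central models $F_1,\dots,F_k$ with densities $f_1,\dots,f_k$, put

$$W(F_1,\dots,F_k)=\int\max_i f_i .$$

They are compatible with a common distribution if and only if $(1-\epsilon)W\le1$. In that case one such distribution is their *envelope*, with density $\max_if_i/W$. Note that $W(F_1,F_2)=1+d(F_1,F_2)$.

For members of $\mathscr M_{\rm iso}$ with normals $\beta_i$, dividing by the $N(0,\tau^2I)$ density gives

$$W=\tau\,E\exp\Big\{-\tfrac12\Delta^2\min_i(\beta_i'Y)^2\Big\},\qquad Y\sim N(0,I).\tag{3}$$

Suppose that these normals lie in one plane, and that the angles between consecutive axes are $g_i$, with $\sum g_i=\pi$. Then

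$$W=\sum_ih(g_i),\qquad h(g)=\frac2\pi\arctan\Big(\tau\tan\frac g2\Big),\quad h(\pi)=1.\tag{4}$$

To see this, reduce to $p=1$. The largest density at a point belongs to the model whose line is nearest. Each model gives probability $h(g)/2$ to a double sector of aperture $g/2$ bordering its line. Adding these probabilities proves (4).

The function $h$ is strictly concave on $[0,\pi]$, because $\pi h'(g)=\tau/[1+\Delta^2\sin^2(g/2)]$. By (4), two isotropic models at angle $\theta\le\pi/2$ are at distance

$$v(\theta)=h(\theta)+h(\pi-\theta)-1=\frac2\pi\arctan\Big(\frac{\Delta^2}{2\tau}\sin\theta\Big).\tag{5}$$

This function is increasing and concave on $[0,\pi/2]$.

Call three central models, not necessarily distinct, an *odd triple* if their normals satisfy

$$(\beta_1'\beta_2)(\beta_2'\beta_3)(\beta_3'\beta_1)\le0 .$$

This says that no choice of signs makes the three normals mutually acute. Define

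$$w=\inf\{W(F_1,F_2,F_3):\ F_1,F_2,F_3\text{ an odd triple in }\mathscr M\},\qquad \epsilon_c=1-\frac1w.\tag{6}$$

Projecting on a subspace that contains the normals cannot increase $W$. Appending common independent coordinates of large variance does not change it. Hence $\epsilon_c$ is the same for all $p\ge2$.

The proof of the following theorem is in the Appendix.

**THEOREM 1.** *Let the class be $\mathscr M$ and let $p\ge1$.*

(a) *If $\epsilon<\epsilon_c$, then $B^*(\epsilon)\le1-(\cos\theta_\epsilon)^{1/2}<1$, where $v(\theta_\epsilon)=\epsilon/(1-\epsilon)$. For every $\eta>0$ there is a continuous, Fisher consistent estimate with $\overline B_T(\epsilon)\le B^*(\epsilon)+\eta$. It can be chosen equivariant under translations, orthogonal maps and common changes of scale.*

(b) *If $\epsilon>\epsilon_c$, every continuous estimate breaks down, and no continuous estimate is Fisher consistent.*

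(c) *For every $\Delta>0$,*

$$\epsilon_M<\frac{v(\pi/3)}{1+v(\pi/3)}\le\epsilon_c\le1-\frac{\pi}{4\arctan\tau}.\tag{7}$$

*There is an absolute constant $\Delta_0$ such that the last inequality is an equality for all $\Delta\ge\Delta_0$ and all $p$.*

REMARK 1. Suppose that sample estimates converge in probability to a functional $T$, uniformly over $\mathscr F_\epsilon$. For fixed $n$ their law is continuous in $F$ for total variation, so $T$ is continuous for total variation. Thus above $\epsilon_c$ a functional that is Fisher consistent, or does not break down, cannot be estimated uniformly consistently.

REMARK 2. As $\Delta\to\infty$, $1/2-\epsilon_c\sim1/(\pi\Delta)$, whereas $1/2-\epsilon_M$ has order $(\log\Delta)^{1/2}/\Delta$. Table 1 evaluates (7) at the ratios tabulated by Zamar.

TABLE 1. *Highest breakdown points of M-estimates and of continuous estimates*

| $\Delta$ | $\epsilon_M$ | Lower bound for $\epsilon_c$ | Upper bound for $\epsilon_c$ |
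|---|---|---|---|
| 1 | 0.142 | 0.159 | 0.178 |
| 1.5 | 0.217 | 0.240 | 0.262 |
| 2 | 0.270 | 0.296 | 0.317 |
| 3 | 0.335 | 0.361 | 0.379 |
| 10 | 0.444 | 0.461 | 0.466 |
| 100 | 0.493 | 0.496 | 0.497 |

## 3. Estimates with several branches

We now ask how many branches are needed to resist a given $\epsilon$. For $m\ge1$ and $k\ge2$ define

$$\epsilon_m=1-\frac{\pi}{(2m+2)\arctan\big(\tau\tan\frac{\pi}{2m+2}\big)},\tag{8}$$

$$\tilde\epsilon_k=1-\Big[\tau\,E\exp\Big\{-\tfrac12\Delta^2\min_{i\le k}Y_i^2\Big\}\Big]^{-1}.\tag{9}$$

By (4), $\epsilon_m$ is the level at which $m+1$ equally spaced coplanar axes become compatible with one distribution. By (3), $\tilde\epsilon_k$ is that level for $k$ orthogonal axes. The upper bound in (7) is $\epsilon_1$.

Both sequences increase to $\epsilon_\infty=1-1/\tau$. Every estimate breaks down when $\epsilon\ge\epsilon_\infty$, because $N(0,\tau^2I)$ is then compatible with all of $\mathscr M_{\rm iso}$.

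**THEOREM 2.** *Let the class contain $\mathscr M_{\rm iso}$ and let $c>0$. Assume that either*

(i) *$\epsilon\ge\epsilon_m$ and $N=m+1$, or*

(ii) *$\epsilon\ge\tilde\epsilon_k$, $p\ge2^{k-1}+k-2$ and $N=2^{k-1}$.*

*Then the following hold.*

(a) *If $\overline B_T(\epsilon)\le1-c$, then at some $F\in\mathscr F_\epsilon$ the estimate $T$ has $N$ branches at mutual angles of at least $2\arcsin c$.*

(b) *Let $\hat\beta_n$ be any estimate, possibly randomized, based on $n$ independent observations, and let $0\le\delta<1$. Suppose that $P_F(|\hat\beta_n'\beta|\ge c)\ge1-\delta$ for all $F\in\mathscr F_\epsilon$ and $\beta\in S(F)$, and that $N\delta<1$. Then for some $F\in\mathscr F_\epsilon$ there are $N$ sets of axes, at mutual angles of at least $2\arcsin c$, each of which contains $\hat\beta_n$ with probability at least $1/N-\delta$.*

Part (b) assumes no regularity and holds for every $n$. When $\delta$ is small, two independent samples from this $F$ give separated answers with probability close to $1-1/N$, however large the samples are.

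PROOF. In each case we construct a compact metric space $X$ and at most $N$ normals $\beta_j(x)$, continuous in $x\in X$, whose isotropic models satisfy $(1-\epsilon)W\le1$. Their envelope $F_x$ is continuous in total variation.

We classify the axes $u$ with $\min_j|u'\beta_j(x)|\ge c$ by the signs of the $u'\beta_j(x)$, taken up to a common reversal. This will give $N$ sets $A_s(x)$, each with a closed graph in $x$. Unit vectors from different sets lie on opposite sides of some hyperplane $\beta_j^\perp$, at distance at least $c$ from it. Their angle is therefore at least $2\arcsin c$.

For (a), let $K_s$ be the closure of $\{x:T(F_x)\in A_s(x)\}$. If $x\in K_s$, then $A_s(x)$ contains a branch of $T$ at $F_x$. For (b), let

$$K_s=\{x:P_{F_x}(\hat\beta_n\in A_s(x))\ge1/N-\delta\}.$$

This set is closed, because the probability is upper semicontinuous in $x$. In both parts the $K_s$ cover $X$; in (b) this holds because the $N$ probabilities add up to at least $1-N\delta$. In both parts $A_s(x)\ne\emptyset$ for $x\in K_s$. It suffices to find a point common to all the $K_s$.

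*Case* (i). Let $X$ be the simplex of $x=(g_0,\dots,g_m)$ with $g_j\ge0$ and $\sum g_j=\pi$. In a fixed plane let $\beta_j$ have polar angle $g_0+\dots+g_{j-1}$, so that $\beta_{m+1}=-\beta_0$. By (4) and concavity,

$$W\le(m+1)\,h\Big(\frac\pi{m+1}\Big)=\frac1{1-\epsilon_m}.$$

If no $u'\beta_j$ vanishes, the sequence $u'\beta_0,\dots,u'\beta_{m+1}$ changes sign exactly once. Let $A_s(x)$ correspond to a change between places $s$ and $s+1$. This set is empty when $g_s=0$, so $K_s$ misses that face of $X$. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that a closed cover $K_0,\dots,K_m$ of the simplex with this property has a common point.

*Case* (ii). Fix $\beta_k$. For $i<k$, let $\beta_i$ range over the unit sphere of a subspace of dimension $2^{i-1}+1$. The assumption on $p$ allows these subspaces to be orthogonal to each other and to $\beta_k$. Let $X$ be the product of the spheres, which has dimension $N-1$. Here $W=1/(1-\tilde\epsilon_k)$.

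For $s\in\{-1,1\}^{k-1}$, let $A_s(x)$ consist of the axes having a representative with $u'\beta_k\ge c$ and $s_iu'\beta_i\ge c$ for all $i<k$. The group $\{-1,1\}^{k-1}$ acts freely and isometrically on $X$ by reversing the $\beta_i$. Since $F_{tx}=F_x$ for each group element $t$, we have $K_{ts}=tK_s$. For nonempty $I\subset\{1,\dots,k-1\}$ write $s^I=\prod_{i\in I}s_i$ and put

$$\Psi_I(x)=\sum_ss^I\operatorname{dist}(x,K_s).$$

Then $\Psi_I(tx)=t^I\Psi_I(x)$.

Any $N-1$ continuous functions with these symmetries have a common zero. This is a Borsuk–Ulam theorem of the kind used by Ramos (1996), and we recall the argument. The functions form a section of a vector bundle of rank $N-1$ over the quotient of $X$, a closed manifold of dimension $N-1$. The parity of the number of zeros is the same for all transverse sections, so it is enough to exhibit a section with exactly one zero, which is transverse.

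Name the coordinates of $\beta_i$ as $y_i$ and $x_I$, where $I$ runs over the $2^{i-1}$ sets with $\max I=i$. Take

$$\Psi_I^0=x_I\prod_{l\in I,\ l<\max I}y_l .$$

By induction on $i$, these functions all vanish exactly when every $x_I=0$ and every $y_i=\pm1$. That is a single orbit. The $x_I$ are local coordinates there, and the Jacobian is diagonal with entries $\pm1$, as required.

At a common zero of the $\Psi_I$, Fourier inversion shows that $\operatorname{dist}(x,K_s)$ does not depend on $s$. It vanishes for some $s$, and hence for all. □

*Constructing $m$-branch estimates.* Let $S=-S$ be a nonempty compact set of unit vectors. The components $C$ of

$$\{u\in R^{p+1}:u'\beta\ne0\text{ for all }\beta\in S\}$$

are open convex cones, one for each sign pattern that occurs. Call $C\cup(-C)$ a *cell*, and call it *large* if its $N(0,I)$ probability exceeds $1/(m+1)$. There are at most $m$ large cells. Let $U_c(S)$ be the set of axes $u$ that lie in a large cell and satisfy $\min_{\beta\in S}|u'\beta|>c$.

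Lemma 2 in the Appendix shows that if $U_c(S(F))\ne\emptyset$ for every $F\in\mathscr F_\epsilon$, then some $m$-branch estimate has $\overline B_T(\epsilon)\le1-c$.

*A line with known intercept.* For $0<g\le\pi$ put $j=\lfloor\pi/g\rfloor$ and

$$G(g)=jh(g)+h(\pi-jg).$$

Strict concavity of $h$ shows that the continuous function $G$ decreases strictly from $\tau$ to $1$. For $\epsilon<\epsilon_\infty$, define $g_\epsilon$ by $G(g_\epsilon)=1/(1-\epsilon)$.

**THEOREM 3.** *Let $p=1$, let the class be $\mathscr M_0$ or $\mathscr M_{\rm iso}$, and let $0<\epsilon<1/2$. The infimum of $\overline B_T(\epsilon)$ over $m$-branch estimates is*

$$\begin{cases}B^*(\epsilon)=1-\sin(g_\epsilon/2),&\text{if }\epsilon<\epsilon_m,\\ 1,&\text{if }\epsilon\ge\epsilon_m.\end{cases}$$

*In particular, their highest breakdown point is $\min(\epsilon_m,1/2)$ for every $\Delta>0$.*

PROOF. The second case is Theorem 2. Let $\epsilon<\epsilon_m$, so that $g_\epsilon>\pi/(m+1)$.

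Take isotropic models with gaps $g_\epsilon,\dots,g_\epsilon,\pi-jg_\epsilon$. By (4) they are compatible with their envelope, and every axis is within $g_\epsilon/2$ of one of their lines. Hence $B^*(\epsilon)\ge1-\sin(g_\epsilon/2)$.

Under any member of $\mathscr M_0$, the coordinate along the line is independent of the $N(0,\sigma^2)$ residual. Its absolute value is stochastically at least that of an $N(0,\tau^2\sigma^2)$ variable. A double sector of aperture $g/2$ bordering the line therefore has probability at least $h(g)/2$.

Now take finitely many lines compatible with a given $F$, with gaps $g_i$, and bisect each gap. We obtain

$$\frac1{1-\epsilon}\ge\sum_ih(g_i)\ge G(\max_ig_i),$$

the last step by concavity. So some gap is at least $g_\epsilon$. The set $S(F)$ is compact by Lemma 1, and approximating it by finite subsets shows that it has a cell of aperture at least $g_\epsilon$. This cell is large, and its bisector belongs to $U_c(S(F))$ for every $0<c<\sin(g_\epsilon/2)$. Lemma 2 completes the proof. □

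Thus a limit on the number of branches costs nothing until $\epsilon_m$ is reached. For continuous estimates the minimax angular error rises to $45^\circ$ as $\epsilon\uparrow\epsilon_1$, and then jumps to $90^\circ$.

*The effect of the dimension.* Zamar's results hold unchanged in every dimension. Theorem 3 does not. In each row of Table 2, three branches in dimension $p\ge5$ resist less contamination than two branches do in the plane.

TABLE 2. *Highest breakdown points for known intercept*

| $\Delta$ | $p=1$, $m=1$ | $p=1$, $m=2$ | $p=1$, $m=3$ | $p\ge5$, $m=3$ (upper bound $\tilde\epsilon_3$) |
|---|---|---|---|---|
| 1 | 0.178 | 0.235 | 0.259 | 0.230 |
| 1.5 | 0.262 | 0.350 | 0.388 | 0.342 |
| 2 | 0.317 | 0.426 | 0.474 | 0.416 |

In the isotropic class the number of branches needed nevertheless stays bounded as $p$ grows.

**THEOREM 4.** *Let the class be $\mathscr M_{\rm iso}$, let $p\ge1$, and suppose that $\epsilon<1/2$ and*

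$$\epsilon<1-\tau^{-1}\exp\{\Delta^2/\log(2m+2)\}.\tag{10}$$

*Then some $m$-branch estimate has $\overline B_T(\epsilon)\le1-1/[8(m+1)^2]$.*

PROOF. Fix $F\in\mathscr F_\epsilon$. Let $\gamma=N(0,I)$ and $q(y)=\min_{\beta\in S(F)}|\beta'y|$. For a component $C$ of $\{q>0\}$, the function $f=q1_C$ is Lipschitz, with $\|\nabla f\|\le1_C$ almost everywhere. Jensen's inequality and the logarithmic Sobolev inequality of Gross (1975) give, in this order,

$$E_\gamma f^2\,\log\frac1{\gamma(C)}\le E_\gamma\Big[f^2\log\frac{f^2}{E_\gamma f^2}\Big]\le2E_\gamma\|\nabla f\|^2\le2\gamma(C).$$

If no cell is large, then every $\gamma(C)\le1/(2m+2)$, and summing over $C$ gives $E_\gamma q^2\le2/\log(2m+2)$. Apply (3) to a countable dense subset of $S(F)$ and use Jensen's inequality again. This yields

$$\frac1{1-\epsilon}\ge\tau\exp\{-\Delta^2/\log(2m+2)\},$$

contrary to (10).

So some component has $\gamma(C)>1/(2m+2)$. The vector $u=E_\gamma[Y1_C(Y)]$ lies in $C$ and has norm at most $1$. For $\beta\in S(F)$, the density of $|\beta'Y|$ is at most $1$, and so

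$$|u'\beta|=E_\gamma\big[|\beta'Y|\,1_C(Y)\big]\ge\gamma(C)^2/2 .$$

Lemma 2 now applies with $c=1/[8(m+1)^2]$. □

To compare the two regimes, expand (8) and (9). The variable $k\min_{i\le k}|Y_i|$ converges, with all moments, to an exponential variable of rate $(2/\pi)^{1/2}$. Hence

$$\epsilon_\infty-\epsilon_m\sim\frac{\pi^2\Delta^2}{12\tau m^2},\qquad\epsilon_\infty-\tilde\epsilon_k\sim\frac{\pi\Delta^2}{2\tau k^2}.$$

Take the class $\mathscr M_{\rm iso}$ with $\Delta\le\sqrt3$, so that $\epsilon_\infty\le1/2$, and let $\epsilon=\epsilon_\infty-\eta$ with $\eta$ small. For $p=1$, the least number of branches that avoids breakdown is asymptotic to $\pi\Delta(12\tau\eta)^{-1/2}$. For all sufficiently large $p$, depending on $\eta$, it lies between $\exp(c_1\eta^{-1/2})$ and $\exp(c_2\eta^{-1})$. The positive constants $c_1,c_2$ depend only on $\Delta$.

## 4. Extensions and open points

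*Known $\sigma$.* Consider any class between $\mathscr M_{\rm iso}$ and $\mathscr M$, such as Zamar's model with $\sigma=1$. The estimate of Theorem 1(a) can be restricted to this class, and Theorem 2 applies to it. The highest breakdown point of continuous estimates therefore lies between $\epsilon_c$ and $\epsilon_1$. For $\Delta\ge\Delta_0$, knowing $\sigma$, $\mu$ or the eigenvalues is thus of no help against breakdown.

*Estimates computed from samples.* From a countable dense subset of $\mathscr F_\epsilon$, choose $\hat F_n$ whose Prohorov distance to the empirical distribution is within $1/n$ of the infimum. Under $F\in\mathscr F_\epsilon$ we have $\hat F_n\to F$ almost surely, so every limit point of $T(\hat F_n)$ is a branch at $F$. For continuous $T$ this gives a strongly consistent estimate. Our constructions prove existence and do not supply efficient algorithms.

*What is not proved.* We have not evaluated $\Delta_0$. We conjecture that $\epsilon_c=\epsilon_1$ for all $\Delta$; Theorem 3 proves the corresponding statement for a line with known intercept. The gap between the exponents $\eta^{-1/2}$ and $\eta^{-1}$ in high dimension also remains open.

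## APPENDIX

Lemma 1 gives the semicontinuity needed for all the constructions. Lemma 2 is the selection result used in Section 3; its proof is the standard argument for contractible values [cf. Horvath (1991)]. Lemma 3 removes the nuisance parameters from a pair of models.

**LEMMA 1.** *For each of the classes $\mathscr M$, $\mathscr M_0$ and $\mathscr M_{\rm iso}$, the set $S(F)$ is compact. Every neighborhood of it contains $S(\tilde F)$ for all $\tilde F\in\mathscr F_\epsilon$ sufficiently near $F$.*

PROOF. Let $F_j\to F$ in $\mathscr F_\epsilon$, and let $F_j\ge(1-\epsilon)M_j$ for central models $M_j$. The $M_j$ are tight, so a subsequence converges to a possibly singular normal law $M$ with $F\ge(1-\epsilon)M$. Since $F$ gives every hyperplane mass at most $\epsilon<1-\epsilon$, the law $M$ is nonsingular. The parameters converge along the subsequence, so $M$ belongs to the class. Its smallest eigenvalue is simple, so the normal axes converge too. Both assertions follow. □

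**LEMMA 2.** *For each of these classes, if $c>0$ and $U_c(S(F))\ne\emptyset$ for all $F\in\mathscr F_\epsilon$, there is an $m$-branch estimate with $T(F)\in U_c(S(F))$ for all $F$.*

PROOF. Let $\mathscr Y(S)$ be the space of probability measures supported on at most $m$ points of $U_c(S)$, with the weak topology. The set $U_c(S)$ is a disjoint union of at most $m$ open sets. Each is the set of axes of a convex cone not containing $0$, and so is contractible. Contracting each to a point deforms $\mathscr Y(S)$ into a simplex. Hence $\mathscr Y(S)$ is contractible whenever it is nonempty. Moreover, $S\subset\tilde S$ implies $\mathscr Y(\tilde S)\subset\mathscr Y(S)$.

Let $S^\delta$ be the closed $\delta$-neighborhood of $S$ in the sphere, and let $C$ be a component for $S$. The convex cone

$$\{u\in C:\min_{\beta\in S}|u'\beta|>\delta\|u\|\}$$

lies in one component for $S^\delta$, and it increases to $C$ as $\delta\downarrow0$. So $U_c(S)\ne\emptyset$ implies $U_c(S^\delta)\ne\emptyset$ for small $\delta$.

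By Lemma 1, the metric space $\mathscr F_\epsilon$ therefore has a locally finite open cover $(O_i)$, with compact symmetric sets $S_i$, such that $U_c(S_i)\ne\emptyset$ and $S(F)\subset S_i$ for $F\in O_i$. Let $(\varphi_i)$ be a partition of unity with supports in the $O_i$.

For each finite $I$ with $\bigcap_{i\in I}O_i\ne\emptyset$, the set $S_I=\bigcap_{i\in I}S_i$ is nonempty. The spaces $\mathscr Y(S_I)$ are nonempty, contractible and increasing in $I$. By induction on $|I|$ we can thus define a continuous map $y_I$, from the simplex with vertex set $I$ into $\mathscr Y(S_I)$, extending the maps already defined on its faces.

Put $y(F)=y_I\big((\varphi_i(F))_{i\in I}\big)$, where $I=\{i:F\in O_i\}$. Then $y$ is continuous and $y(F)\in\mathscr Y(S(F))$. Let $T(F)$ be an atom of $y(F)$ of mass at least $1/m$. Every branch of $T$ at $F$ is an atom of $y(F)$, so there are at most $m$ branches. □

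**LEMMA 3.** *Let $F_1,F_2\in\mathscr M$ have unit normals with $\beta_1'\beta_2=\cos\theta$, $0\le\theta\le\pi/2$. Then $d(F_1,F_2)\ge v(\theta)$. Moreover, the two models and their normals can be moved continuously within $\mathscr M$ until $F_1=F_2$ and $\beta_1=\beta_2$, with $d(F_1,F_2)$ never exceeding its initial value.*

PROOF. We use the overlap $1-d=\int\min(f_1,f_2)$ and Prékopa's (1973) theorem that marginals of log-concave functions are log-concave.

*Means.* The overlap is an even, log-concave function of $\mu_1-\mu_2$. We may therefore move both means linearly to $0$.

*Reduction to a plane.* Let $\Pi$ be a plane containing $\beta_1$ and $\beta_2$, and let $Z_\perp$ be the component of $Z$ orthogonal to $\Pi$. Under both models replace $Z_\perp$ by $aZ_\perp+b\xi$, where $\xi$ is an independent standard normal vector in $\Pi^\perp$. The resulting distance is at most the original one.

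With $a=1$, raise $b$ from $0$ until $b^2/\tau^2$ exceeds all the original covariance eigenvalues. Then lower $a$ to $0$. Throughout, $\beta_i$ is an eigenvector with eigenvalue $\sigma_i^2$, and the covariance on $\beta_i^\perp$ is at least $\tau^2\sigma_i^2I$. The models now differ only in their covariances $V_1,V_2$ on $\Pi$. The choice of $b$ keeps the remaining steps within $\mathscr M$.

*Determinants.* After a linear change of coordinates, the planar laws are $N(0,I)$ and $N(0,\operatorname{diag}(e^{2a_1},e^{2a_2}))$. The variables $\log|Z_1|,\log|Z_2|$ are sufficient for this pair. They follow a log-concave location family with parameter $(a_1,a_2)$, so the overlap is log-concave in $(a_1,a_2)$.

The overlap is also even and symmetric, so it has the same value at $(-a_2,-a_1)$. It is therefore no smaller on the segment joining the two points. Moving to the midpoint amounts to shrinking the $V_i$ with the larger determinant, by a scalar factor, until the determinants agree.

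*Shapes.* Now $a_2=-a_1$, so the overlap is a nonincreasing function of $\cosh2a_1=\frac12\operatorname{tr}(V_1^{-1}V_2)$. Write the eigenvalues of $V_i$ as $\lambda e^{\pm r_i}$, with $r_i\ge\log\tau$. Then

$$\tfrac12\operatorname{tr}(V_1^{-1}V_2)=\cos^2\theta\,\cosh(r_1-r_2)+\sin^2\theta\,\cosh(r_1+r_2).$$

Lower the larger $r_i$ to the smaller, and then lower both to $\log\tau$. The trace does not increase.

The planar laws are now, up to a common scale, isotropic models at angle $\theta$. Their distance is $v(\theta)$, which proves the inequality. Finally, rotate the second model in $\Pi$ until $\beta_2=\beta_1$. □

**PROOF OF THEOREM 1.** We begin with a fact about odd triples. After relabeling, their normals can be signed so that

$$\beta_1'\beta_2\ge0,\qquad\beta_2'\beta_3\ge0,\qquad\beta_3'\beta_1\le0.\tag{11}$$

Let $\theta_{ij}\in[0,\pi/2]$ be the angles between the axes. The triangle inequality on the sphere gives

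$$\theta_{12}+\theta_{23}+\theta_{13}\ge\pi.\tag{12}$$

*Part* (c). Two orthogonal isotropic models, one of them repeated, form an odd triple. Hence $w\le1+v(\pi/2)=(4/\pi)\arctan\tau$. By (12), some angle in any odd triple is at least $\pi/3$, so Lemma 3 gives $w\ge1+v(\pi/3)$.

For the strict inequality in (7), put $x=\log\tau$. Write $D(x)$ for the right side of (2) and $L(x)$ for $v(\pi/3)$. Both increase from $0$ to $1$ on $(0,\infty)$. We have $D(x)=2\max_t[\Phi(t)-\Phi(te^{-x})]$, where $\Phi$ is the standard normal distribution function, and the maximum is at $t^2=2x/(1-e^{-2x})$. With $y=\cosh x$, differentiation gives

$$D'(x)=\Big(\frac{2x}{\pi\sinh x}\Big)^{1/2}e^{-(x\coth x)/2},\qquad L'(x)=\frac{4\sqrt3}{\pi}\,\frac{y}{1+3y^2}.$$

By the inequality between the arithmetic and geometric means,

$$(\log D')'=\frac1{2x}+\frac{x}{2\sinh^2x}-\coth x\ \ge\ -\frac{\sinh x}{1+y}.$$

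On the other hand,

$$(\log L')'=-\frac{(3y^2-1)\sinh x}{y(1+3y^2)}\ <\ -\frac{\sinh x}{1+y},$$

since this inequality reduces to $(3y+1)(y-1)>0$. So $L'/D'$ is strictly decreasing. The difference $L-D$ vanishes at both ends, and hence it first increases and then decreases. Thus $L>D$, and (7) is proved.

We turn to equality for large $\Delta$. We may assume $p\le2$. There is an absolute constant $C$ such that any two nonsingular normal laws in these dimensions satisfy

$$2\Big[\int(\sqrt{f_1}-\sqrt{f_2})^2\Big]^{1/2}\le C\,d(F_1,F_2).\tag{13}$$

To prove this, take $F_2=N(0,I)$ by affine invariance. Near $F_2$, the left side is at most a constant times the distance between the parameters. The total variation distance is at least a constant times that distance, because the derivative of the density in the parameters is an injective map into $L^1$. Outside a neighborhood of $F_2$, the left side is bounded and $d$ is bounded away from $0$. This proves (13).

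Label an odd triple so that $\theta_{12}\le\theta_{23}\le\theta_{13}=\pi/2-a$. By (12), $\theta_{12}\ge2a$ and $\theta_{23}\ge\pi/4$. Write $d_{ij}=d(F_i,F_j)$, and let $E$ denote expectation under $F_2$. Put

$$A=(1-f_1/f_2)_+,\qquad B=(1-f_3/f_2)_+ .$$

These variables take values in $[0,1]$, with $EA=d_{12}$ and $EB=d_{23}$. Since $A\le2|1-(f_1/f_2)^{1/2}|$, (13) gives $(EA^2)^{1/2}\le Cd_{12}$. By the Cauchy–Schwarz inequality,

$$W-1-d_{13}=E\min(A,B)\ge EA-E[A(1-B)]\ge d_{12}\big[1-C(1-d_{23})^{1/2}\big].$$

Lemma 3 gives $d_{23}\ge v(\pi/4)$, which tends to $1$ as $\Delta\to\infty$. So there is an absolute $\Delta_0$ beyond which the last bracket is at least $1/2$. Concavity gives $v(\theta)\ge(2\theta/\pi)v(\pi/2)$, and therefore

$$W\ge1+v(\pi/2-a)+\tfrac12v(2a)\ge1+v(\pi/2).$$

This completes the proof of (c).

*Part* (b). Suppose that $T$ is continuous for total variation, and that it either does not break down or is Fisher consistent. Let $F_0$ be compatible with $F$, and let $\beta$ be a unit normal of $F_0$. We define a unit vector $t(F,F_0,\beta)$ on the axis $T(F)$.

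If $T$ does not break down, choose the sign so that $t'\beta>0$. If instead $T$ is Fisher consistent, lift the path of axes $T((1-s)F_0+sF)$, $0\le s\le1$, to the sphere, starting at $\beta$, and take its endpoint. In both cases $t$ is odd in $\beta$ and jointly continuous. In the second case continuity is the homotopy lifting property.

We claim that if $F_1$ and $F_2$ are compatible with $F$ and $\beta_1'\beta_2\ge0$, then

$$t(F,F_1,\beta_1)=t(F,F_2,\beta_2).\tag{14}$$

The two sides are equal or opposite, and which alternative holds cannot change under a continuous motion that preserves compatibility. First move $F$ linearly to the envelope of $F_1$ and $F_2$. Then follow the path of Lemma 3, keeping $F$ equal to the envelope. Compatibility persists because $W=1+d$ never exceeds its initial value. At the end the two sides of (14) have the same arguments, which proves the claim.

Since $\epsilon>\epsilon_c$, some odd triple is compatible with a common $F$. By (11) and (14),

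$$t(F,F_1,\beta_1)=t(F,F_2,\beta_2)=t(F,F_3,\beta_3)=t(F,F_1,-\beta_1).$$

This contradicts the oddness of $t$.

*Part* (a). Since $\epsilon<\epsilon_c\le\epsilon_1$, we have $\theta_\epsilon<\pi/2$. By Lemma 3, any two elements of $S(F)$ satisfy $|\beta'\tilde\beta|\ge\cos\theta_\epsilon$.

Fix $\beta_*\in S(F)$ and let $S^+=\{\beta\in S(F):\beta'\beta_*>0\}$. No odd triple is compatible with $F$, so all inner products within $S^+$ are positive, and hence at least $\cos\theta_\epsilon$. Thus $S(F)$ splits into two halves, $S^+$ and $-S^+$, and the splitting does not depend on $\beta_*$.

Let $x=\sum\alpha_i\beta_i$ be the point of least norm in the convex hull of $S^+$. Then $\|x\|^2\ge\cos\theta_\epsilon$, and $x'\beta\ge\|x\|^2$ for all $\beta\in S^+$. For any unit vector $u$, with $s_i=\operatorname{sign}(u'\beta_i)$, positivity of the inner products gives

$$\min_i|u'\beta_i|\le\Big\|\sum\alpha_is_i\beta_i\Big\|\le\|x\| .$$

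So $x/\|x\|$ minimizes the worst bias at $F$, and that bias is $1-\|x\|$. This proves the bound on $B^*(\epsilon)$.

If $F$ is itself a central model, take $\beta_*=\beta_0$. The orthogonal map $2\beta_0\beta_0'-I$, applied about the mean, preserves $F$ and $\mathscr M$. It therefore preserves $S^+$ and fixes $x$, so that $x/\|x\|=\beta_0$.

Fix $0<c<1-B^*(\epsilon)$. Call an axis *good at $F$* if it has a unit representative $u$ with $\min_{\beta\in S^+}u'\beta>c$. Good axes have three properties.

1. They exist at every $F$, and $\beta_0$ is good at $F_0$.
2. The set of pairs $(u,F)$ with $u$ good at $F$ is open. This follows from Lemma 1, since for $\tilde F$ near $F$ the halves of $S(\tilde F)$ lie near those of $S(F)$.
3. Good axes can be averaged. Orient them toward the same half, take a weighted mean and normalize. The resulting axis is good, and it depends continuously on the axes, the weights and $F$.

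We now patch good axes together by the method of Dugundji (1951). Let $\rho$ be the Prohorov metric. As in Lemma 1, $\mathscr M$ is closed in $\mathscr F_\epsilon$ and the normal axis is continuous on $\mathscr M$. For $F\in\mathscr F_\epsilon\setminus\mathscr M$, choose $M_F\in\mathscr M$ with $\rho(F,M_F)\le2\rho(F,\mathscr M)$. Let $u_F$ be the normal axis of $M_F$ if that axis is good at $F$, and any good axis otherwise. Let $O_F$ be a ball about $F$, of radius at most $\rho(F,\mathscr M)/2$, throughout which $u_F$ is good.

Off $\mathscr M$, define $T$ by averaging the $u_F$ with a locally finite partition of unity subordinate to these balls. On $\mathscr M$, put $T(F_0)=\pm\beta_0$. Then $T$ is good everywhere, Fisher consistent, and continuous off $\mathscr M$.

To check continuity at $F_0\in\mathscr M$, let $\tilde F\in O_F$. The choice of radius gives $\rho(F,F_0)\le2\rho(\tilde F,F_0)$, and hence $\rho(M_F,F_0)\le6\rho(\tilde F,F_0)$. By property 2, once $\tilde F$ is near $F_0$, every axis averaged at $\tilde F$ is the normal axis of a model near $F_0$. So $T$ is continuous at $F_0$.

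It remains to obtain equivariance. Standardize $F$ by its coordinatewise medians and by the median absolute deviation of its first coordinate. On $\mathscr F_\epsilon$ these quantities are unique and weakly continuous, because the distribution functions involved are strictly increasing. The scale is positive because $\epsilon<1/2$. Applying $T$ to the standardized law gives an estimate $T_1$ invariant under translations and changes of scale.

Finally, use property 3 to average the good axes $Q'T_1(QF)$ over Haar measure on the orthogonal group, where $QF$ is the law of $QZ$. The result is equivariant, Fisher consistent and, by dominated convergence, continuous. Its maximum bias is at most $1-c$. Taking $c$ close to $1-B^*(\epsilon)$ proves (a). □
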